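# Move-to-front lattices and the cost of approach-evasion differential games with finitely many controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many operations are needed to solve an approach-evasion differential game in $\mathbb R^N$ up to a safety margin $\epsilon$, when the data are Lipschitz and the control sets are finite. The classical error estimates call for $\epsilon^{-2N}$ grid nodes. We give two anytime algorithms that replace the grid by a family of lattices, indexed by the order in which the controls were last used. For simple motions in a bounded region, the first takes $O(\epsilon^{-N}\log(1/\epsilon))$ operations with no bound on the horizon, which is optimal up to the logarithm. When $k$ of the $N$ state equations depend on the state, the second almost surely takes at most $\epsilon^{-(N+k/3+1)-o(1)}$ operations over a finite horizon. This needs a nondegeneracy condition, which holds for almost every constant perturbation of the dynamics. The exponents do not depend on the number of controls, although the constants do. Under the strong exponential time hypothesis, the second exponent is optimal among all algorithms up to an absolute additive constant.

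## I. Introduction

An anytime controller synthesis returns a feasible controller early and improves it as computation proceeds. Its quality is measured by the accuracy that it can guarantee after a given amount of work.

Mueller, Zhu, Karaman and Frazzoli [1] brought this viewpoint to approach-evasion games. In these games an angel tries to reach a goal quickly without leaving a free set, and a demon opposes him. Their algorithms refine the viability scheme of [2] by incremental sampling. They point out that the error is hard to relate to the resolution for constrained nonlinear systems, and their analysis gives no explicit rate.

The difficulty is that a grid scheme rounds the state at every step, and the players can exploit the accumulated errors. The general estimates [3], [4], [5] are of order $1/2$ in the mesh size. They therefore require $\epsilon^{-2N}$ nodes, although $\epsilon^{-N}$ samples describe the game to accuracy $\epsilon$.

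*Contributions.* We treat games with Lipschitz data and finite control sets. We assume no convexity, controllability or Isaacs condition, and the minimum time function may be discontinuous.

- For simple motions in a bounded free set, the mGame Algorithm is first-order accurate over an unbounded horizon. It uses $O(\epsilon^{-N}\log(1/\epsilon))$ operations (Theorem III.1). Every algorithm needs $\Omega(\epsilon^{-N})$.
- Suppose that $k$ components of the dynamics depend on the state, the horizon is finite, and the velocities satisfy a generic nondegeneracy condition. Then the cost of the mGame\* Algorithm has exponent at most $N+k/3+1$ (Theorem IV.1). For $k=N$ this is convergence of order $3/4$ in the mesh size, in every dimension and for any finite number of controls.
- Under the strong exponential time hypothesis (SETH), no algorithm reaches the exponent $N+k/3-10$ on this class. For $k\ge9$, the exponent $N+k/3-5\sqrt k$ is out of reach even for one fixed system that is affine in the state (Theorem V.1).

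The main idea is that a rounding error does no harm if it lies in the span of recently used velocities. Such an error amounts to a small change in how long those velocities were used. We keep the controls in a move-to-front list and attach a lattice to each list, so that switching controls causes only errors of this kind. Both algorithms return strategies whose guarantees hold in the continuous game. The proofs are in the Appendix.

*Literature review.* The order $1/2$ for monotone schemes is due to Crandall and Lions [3]. It was extended to state constraints in [4] and obtained for Markov chain models of games in [5]. These are the best general bounds for our setting that we know of. The multilevel method of [6] lowers the cost of one-player problems by localizing around optimal trajectories. Lattice discretizations with safety margins go back to kinodynamic planning [7]. They rely on rational relations among the velocities, without which the reachable points need not form a lattice [8]. Tight complexity bounds are known for discrete-time stochastic control [9], and hardness results are known for polyhedral pursuit games [10].

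We borrow several tools. The list is the latest appearance record of automata theory [11], and our tracking rule is of the chairman assignment type [12]. Unbiased rounding is the Markov chain method [13], here combined with nearest-plane rounding [14]. Our strategies are controls with a guide [15], [5]. The lower bound combines variable splitting [16] with Blackwell's approachability argument [17]. To our knowledge, indexing lattices by the list is new.

## II. Problem formulation

### A. Problem formulation

The angel chooses $u(t)\in U$ and the demon chooses $w(t)\in W$, both measurable, in
$$\dot x=f(x,u,w),\qquad x\in\mathbb R^N .$$
The goal is $\mathcal X_{\rm goal}=\{g<0\}$ and the free set is $\mathcal X_{\rm free}=\{\psi\le0\}$. For example, $g$ and $\psi$ may be signed distances. Initial states range over a cube $\mathcal X$.

**Assumption II.1.**

- (A1) $U$ and $W$ are finite.
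- (A2) The functions $f(\cdot,u,w)$, $g$ and $\psi$ are $\ell$-Lipschitz.
- (A3) The first $N-k$ components of $f$ do not depend on $x$.

Condition (A3) is void for $k=N$. The case $k=0$ is that of *simple motions*.

For $\epsilon\ge0$, let $t^\epsilon(x,u,w)$ be the infimum of the times $t$ such that the trajectory from $x$ has $g<-\epsilon$ at $t$ and $\psi\le-\epsilon$ on $[0,t]$. With $\gamma$ ranging over the angel's nonanticipating strategies, put
$$T^\epsilon(x)=\inf_\gamma\sup_w t^\epsilon(x,\gamma(w),w).$$
The minimum time function of [1] is $T^*=T^0$.

**Definition II.1.** An *$\epsilon$-solution with horizon $H\in(0,\infty]$* is a table with the following property. For each $x\in\mathcal X$ one can read from it, in $O(\log(1/\epsilon))$ operations and without evaluating $g$ or $\psi$, a number $\hat T(x)\in[0,\infty]$ such that
$$T^*(x)\le\hat T(x),\qquad \hat T(x)\le T^\epsilon(x)\ \text{ whenever }T^\epsilon(x)<H.$$

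This notion remains meaningful when $T^*$ is discontinuous. By monotonicity, for each $x$ we have $T^\epsilon(x)\to T^*(x)$ for all but countably many common shifts of $g$ and $\psi$ by a constant. We also use the margin function of [4], [18]:
$$V(t,x)=\inf_\gamma\sup_w\ \min_{t'\le t}\ \max\Big\{g(x(t')),\ \max_{t''\le t'}\psi(x(t''))\Big\}.$$

### B. Notations and primitive procedures

A *letter* is an element $a=(u,w)$ of $\mathcal A=U\times W$, and $m=|\mathcal A|$. Write $f_a(x)=f(x,u,w)$, and let $F(x)$ be the matrix with columns $f_a(x)$. A *list* $\pi=(\pi_1,\dots,\pi_m)$ is an ordering of $\mathcal A$. The list $\pi^a$ is obtained by moving $a$ to the front.

Given a time step $\tau$, a vector $\delta=\tau e_a+c\in\mathbb R^{\mathcal A}$ is *admissible* for $(\pi,a)$ if $\|c\|_1\le\tau/(2m)$ and $c$ is supported on $a$ and the letters that precede $a$ in $\pi$. Its *duration* is $\sum_b\delta_b\in[\tau/2,3\tau/2]$.

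Constants $C$ may depend on $N,m,f,\ell,\mathcal X$ and a finite $H$, but not on $\epsilon,g,\psi$. We count arithmetic operations, comparisons, integer parts and evaluations of the data.

The procedure ${\tt Round}(z,\Lambda)$ takes a lattice with basis $\beta_1,\dots,\beta_k$ and a point $z$ in its span. Let $\beta_i^*$ be the Gram–Schmidt vectors. Start with $r=z$. For $i=k,\dots,1$, round $\langle r,\beta_i^*\rangle/|\beta_i^*|^2$ to a neighbouring integer $n_i$, at random and without bias, and subtract $n_i\beta_i$ from $r$. Return $\sum n_i\beta_i$.

The final $r$ has centred coordinates of modulus at most one in the basis $(\beta_i^*)$. Hence the output has mean $z$, takes at most $2^k$ values, and lies within $\sqrt k\max_i|\beta_i^*|$ of $z$. The procedure applies equally to translates of $\Lambda$.

### C. Preliminary on tracking

Consider a discrete play that starts from some list. At step $n$, a control $\bar w_n$ is chosen, then $\bar u_n$, and then a vector $\delta_n$ admissible for the current list and the letter $a_n=(\bar u_n,\bar w_n)$. The letter $a_n$ then moves to the front. Put
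$$Y(n)=\sum_{n'<n}\delta_{n'},\qquad t_n=\sum_aY_a(n).$$
In the continuous game, let $y_a(t)$ be the time that the controls spend at the letter $a$ during $[0,t]$.

**Lemma II.1.** There is $C$, depending only on $m$, such that each player can enforce
$$|Y(n)-y(t_n)|\le C\tau\quad\text{for all }n, \tag{1}$$
in the following sense.

- (T1) Fix causal rules for $\bar u_n$ and $\delta_n$. The angel has a nonanticipating strategy, and a causal way to select $\bar w_n$, such that (1) holds for every $w(\cdot)$.
- (T2) Fix causal rules for $\bar w_n$ and $\delta_n$. For every nonanticipating $\gamma$ there are $w(\cdot)$ and choices of $\bar u_n$ such that (1) holds.

**Remark II.1.** The lemma and both algorithms also apply when $U$ and $W$ are polytopes and $f$ is affine in $(u,w)$. The letters are then pairs of vertices. The adaptation is given after the proof of the lemma.

## III. The mGame Algorithm

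In this section $k=0$, so the velocities $f_a$ are constant. They need not satisfy any rational relation.

### A. Algorithm statement

For a list $\pi$, let $L_i={\rm span}(f_{\pi_1},\dots,f_{\pi_i})$, with $L_0=\{0\}$. Let $\Lambda_\pi$ be the lattice whose basis consists of

- the vectors $\tau m^{-2}f_{\pi_i}$ for which $f_{\pi_i}\notin L_{i-1}$, and
- $\tau$ times a fixed orthonormal basis of $L_m^\perp$.

A *state* is a pair $s=(x,\pi)$ with $x\in\Lambda_\pi$. Its successor under the letter $a$ is $s^a=(x',\pi^a)$, where $x'$ is obtained by rounding the coordinates of $x+\tau f_a$ in the basis of $\Lambda_{\pi^a}$ to the nearest integers.

**Lemma III.1.** We have $x'=x+F\delta$ for a vector $\delta$ that is admissible for $(\pi,a)$.

Let $\theta(s,a)$ be the duration of this vector.

**Algorithm 1 (mGame).** For $\epsilon=1/2,1/4,\dots$:

1. Set $\tau=\epsilon/C_0$, where $C_0$ is a sufficiently large constant.
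2. Call a state *lost* if $\psi(x)>-\epsilon/2$. Call it *won* if it is not lost and $g(x)<-\epsilon/2$.
3. Set $\hat T=\infty$ at lost states and $\hat T=0$ at won states. At the other states, solve
$$\hat T(s)=\max_{w\in W}\min_{u\in U}\big[\theta(s,(u,w))+\hat T(s^{(u,w)})\big] \tag{2}$$
by Knuth's generalization of Dijkstra's algorithm [19].
4. Publish the table. The value at $x\in\mathcal X$ is read at a node of $\Lambda_\pi$ within $C\tau$ of $x$, for a fixed list $\pi$.

### B. Performance analysis

**Theorem III.1.** Suppose that Assumption II.1 holds with $k=0$, and that $\mathcal X_{\rm free}\subseteq\mathcal X$.

- (P1) Each stage of mGame yields an $\epsilon$-solution with infinite horizon, so that $T^*\le\hat T\le T^\epsilon$ on $\mathcal X$. It also yields a strategy that wins from $x$ by time $\hat T(x)$, whenever this is finite.
- (P2) The total cost up to that stage is $O(\epsilon^{-N}\log(1/\epsilon))$.

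### C. Discussion

The scheme is monotone and has a bounded number of unknowns per cell of side $\epsilon$, yet it is first-order accurate. Rounding errors of order $\tau$ can occur at every step. However, a letter is charged with an error only when it is played or pushed back in the list. Between two of its uses it can be pushed back at most $m-1$ times, and a single use outweighs all these charges. For this reason the error does not grow with the horizon.

The smallest value published so far decreases with time, and whenever it is finite it is guaranteed by a strategy in the original game. This is the anytime property.

## IV. The mGame\* Algorithm: State-dependent dynamics

### A. Algorithm statement

Let $E=\{0\}\times\mathbb R^k$, and let $P$ be the projection on the first $N-k$ coordinates. For a large integer $K$ put
$$h=K^{-2},\qquad \tau=K^{-3},\qquad d=K^{-4},\qquad J=\lceil H/\tau\rceil .$$
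We freeze the velocities at a nearby *anchor* $\xi$ for $K$ steps at a time. The lists handle the frozen dynamics, and occasional random jumps of size $O(d)$ account for the remainder.

For a nonempty $S\subseteq\mathcal A$, let
$$L_S(\xi)=\Big\{F(\xi)c:\ {\rm supp}\,c\subseteq S,\ \sum_bc_b=0\Big\}.$$
By (A3), neither $PF$ nor $PL_S$ depends on $\xi$. For each $a\notin S$, fix a vector $\chi=\chi(S,a)$ supported on $S\cup\{a\}$, with $\chi_a=1$ and $\sum_b\chi_b=0$. Choose it with $PF\chi=0$ if possible, and in that case call $(S,a)$ *vertical*. Otherwise call the pair *horizontal*.

The *pivot* of a vertical pair is $p={\rm dist}(F(\xi)\chi,\,E\cap L_S(\xi))$. Fix $\kappa>0$ such that $\kappa\|\chi\|_1\le m^{-2}$ for all pairs. The *generator* of $(S,a)$ is

- $\kappa\tau F(\xi)\chi$ if the pair is horizontal;
- $\min\{\kappa\tau,d/p\}\,F(\xi)\chi$ if it is vertical and $p>0$.

A vertical pair with $p=0$ has no generator. The lattice $\Lambda_{\xi,\pi}$ is generated by

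- the generators of the pairs $(\{\pi_1,\dots,\pi_{i-1}\},\pi_i)$, $2\le i\le m$;
- $\tau$ times a fixed orthonormal basis of $(PL_{\mathcal A})^\perp\times\{0\}$;
- $d$ times an orthonormal basis, independent of $\pi$, of the orthogonal complement of $E\cap L_{\mathcal A}(\xi)$ in $E$.

A *state at level $j$*, where $j$ is the number of steps left, is a triple $s=(x,\xi,\pi)$ with $x$ in the moving lattice
$$Z_j(\xi,\pi)=\Lambda_{\xi,\pi}-j\tau f_{\pi_1}(\xi).$$
Lemma VII.1 shows that the following random transition is well defined.

**Algorithm 2 (the successor $s^a=(x',\xi',\pi^a)$ at level $j-1$).**

1. Find an admissible $\delta$ of duration $\tau$ such that $x_1=x+F(\xi)\delta\in Z_{j-1}(\xi,\pi^a)$.
2. Let $r=(F(x)-F(\xi))\delta\in E$. With probability $1/K$ set $x_2=x_1+{\tt Round}(Kr,\Lambda_{\xi,\pi^a}\cap E)$. Otherwise set $x_2=x_1$.
3. If $K$ does not divide $j-1$, set $(x',\xi')=(x_2,\xi)$. Otherwise let $\xi'$ be the anchor nearest to $x_2$, and set $x'={\tt Round}\big(x_2,\,Z_{j-1}(\xi',\pi^a)\cap(x_2+E)\big)$.

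**Algorithm 3 (mGame\*).** For $K=K_0,2K_0,4K_0,\dots$, with $K_0$ a large power of two:

1. Sample $\omega$ uniformly from $[0,1]^N$, and take $h(\omega+\mathbb Z^N)$ as the set of anchors.
2. At every level $j\le J$, call a state *initial* if $\xi$ lies within $\sqrt N h$ of both $x$ and $\mathcal X$. Generate all states reachable from initial states.
3. Set $V_0(s)=\max\{\psi(x),g(x)\}$. For $j=1,\dots,J$ compute
$$Q_j(s)=\max_w\min_u\mathbb E\,V_{j-1}(s^{(u,w)}),\qquad V_j(s)=\max\{\psi(x),\min\{g(x),Q_j(s)\}\}. \tag{3}$$
4. Publish the table.

The expectations in (3) are sums with a bounded number of terms and are not sampled. For $x_0\in\mathcal X$, let $s_j(x_0)$ be an initial state at level $j$ whose node is within $C\tau$ of $x_0$. It exists because all generators have length $O(\tau)$.

### B. Performance analysis

For $S\subseteq\mathcal A$ with $2\le|S|\le N+1$, let ${\rm vol}_S(x)$ be the $(|S|-1)$-dimensional volume of the simplex with vertices $f_a(x)$, $a\in S$. Let $\Delta(x)$ be the minimum of $1$ and all the *nonzero* numbers ${\rm vol}_S(x)$.

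**Assumption IV.1 (nondegeneracy).** For every $\vartheta\in(0,1)$, the function $\Delta^{-\vartheta}$ is locally integrable.

Call $f$ *regular* if each ${\rm vol}_S$ vanishes either everywhere or nowhere. Then $\Delta$ is locally bounded below, so the assumption holds.

**Lemma IV.1.** Suppose that Assumption II.1 holds.

- (G1) If $f=f_0(x)+G(x)b(u,w)$ and $\ker G(x)$ does not depend on $x$, then $f$ is regular.
- (G2) For Lebesgue-almost every $(\eta_a)\in(\mathbb R^N)^{\mathcal A}$, the system with velocities $f_a(x)+\eta_a$ satisfies Assumption IV.1.

As an example, take the homicidal chauffeur game of [1] with finite control sets. Its five-dimensional form is regular, with $k=2$. In its planar form every ${\rm vol}_S$ is the norm of an affine function, so Assumption IV.1 holds there too.

**Theorem IV.1.** Suppose that Assumption II.1 holds and $H<\infty$.

- (P1) For every $\omega$, all $j\le J$ and all $x\in\mathcal X$, we have $|V_j(s_j(x))-V(j\tau,x)|\le C\tau$. For a suitable constant $C_0$, the table is an $\epsilon$-solution with horizon $H$ and $\epsilon=C_0\tau$. It yields a strategy that wins from $x$ by time $\hat T(x)$, whenever this is finite.
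- (P2) If $f$ is regular, the total cost of reaching accuracy $\epsilon$ is $O(\epsilon^{-(N+k/3+1)})$, for every choice of the shifts $\omega$.
- (P3) Under Assumption IV.1, this cost is almost surely at most $\epsilon^{-(N+k/3+1)-o(1)}$ as $\epsilon\to0$.

**Remark IV.1.** If $f$ is regular and piecewise polynomial with rational coefficients, numbers of $O(\log(1/\epsilon))$ bits suffice. Take $\omega=0$ and rational $\chi$ and $\kappa$. Replace each pivot and each normalizing length by a power of two that exceeds it by a factor of at most two. The transitions are then computed exactly. Since (3) is nonexpansive, rounding the table entries to multiples of $\tau^2$ adds only $O(\tau)$ to the error.

## V. Lower bounds

We use SETH [20] in its randomized form. It states that for every $\eta>0$ there is a clause width for which no bounded-error algorithm decides the satisfiability of CNF formulas with $n$ variables in time $O(2^{(1-\eta)n})$.

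In this section $\mathcal X=[0,1]^N$ and $H=1$. An *algorithm* for a fixed system $f$ is a randomized word-RAM program with words of $O(\log(1/\epsilon))$ bits. It can evaluate $g$ and $\psi$ to word precision. For all $2$-Lipschitz $g$ and $\psi$, it must produce an $\epsilon$-solution with probability at least $2/3$. It need not be monotone or use a grid.

**Theorem V.1.**

- (P1) For every system, every algorithm makes $\Omega(\epsilon^{-N})$ evaluations of $g$ in the worst case. This holds even when $\mathcal X_{\rm free}=\mathcal X$.
- (P2) Let $9\le k\le N$. There is a regular system satisfying Assumption II.1, piecewise affine in $x$, for which no algorithm runs in time $O(\epsilon^{-(N+k/3-10)})$, unless SETH fails.
- (P3) Let $9\le k\le N$. There is a regular system satisfying Assumption II.1, affine in $x$, for which no algorithm runs in time $O(\epsilon^{-(N+k/3-5\sqrt k)})$, unless SETH fails.

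For $k<9$, (P1) already excludes the running time in (P2). Remark IV.1 applies to both hard systems, so the upper and lower bounds hold in the same model of computation.

## VI. Conclusions

For simple motions with finite control sets in a bounded region, the cost of an approach-evasion game is $\epsilon^{-N}$ up to a logarithm. For nondegenerate state-dependent dynamics over a finite horizon, the worst-case exponent is $N+k/3$ up to an absolute constant, where the lower bound assumes SETH. The results are asymptotic: there are $m!$ lists, so the constants are large. We do not determine the exponent without Assumption IV.1, or for control sets with curved boundaries.

## VII. Appendix

### A. Proof for Lemma II.1

Suppose that a letter $b$ is not played at step $n$. Then $Y_b$ changes only if $b$ precedes $a_n$, in which case $b$ moves back by one place. A letter moves forward only when it is played. This gives the first of two facts.

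(i) Over any run of steps in which $b$ is not played, $Y_b$ changes by at most $(m-1)\tau/(2m)<\tau/2$.

(ii) For $n'\ge n$ we have $Y_b(n')\ge Y_b(n)-\tau/2$.

For (ii), note that each play of $b$ adds at least $\tau-\tau/(2m)$, which exceeds the loss in the run that follows it.

Let $\rho(n)=Y(n)-y(t_n)$. It starts at zero, and its coordinates sum to zero. For $B\subseteq\mathcal A$ write $\rho_B=\sum_{b\in B}\rho_b$, and abbreviate $\rho_{U\times\{w\}}$ to $\rho_w$. For any $\theta\ge0$ the following hold.

(a) If the discrete play uses letters of $B$ only at steps with $\rho_B(n)\le\theta$, then $\rho_B\le\theta+(m+2)\tau$ at all steps. Indeed, the last such step adds at most $2\tau$ to $Y_B$, later steps add at most $m\tau/2$ by (i), and $y_B$ is nondecreasing.

(b) If the continuous play uses letters of $B$ only during intervals $[t_n,t_{n+1})$ with $\rho_B(n)\ge-\theta$, then $\rho_B\ge-\theta-(m+2)\tau$ at all steps. Indeed, from the start of the last such interval, $y_B$ gains at most $2\tau$, and $Y_B$ loses at most $m\tau/2$ by (ii).

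In both cases, if there is no such step or interval, we argue from $n=0$.

(T1) At time $t_n$ the angel selects a $\bar w_n$ that minimizes $\rho_w(n)$. During $[t_n,t_{n+1})$ he answers $w(t)$ by a $u$ that maximizes $\rho_{(u,w(t))}(n)$. This strategy is nonanticipating.

Since $\rho_{\bar w_n}(n)\le0$, (a) gives $\rho_w\le C\tau$ for all $w$. These numbers sum to zero, so $|\rho_w|\le C\tau$. Hence every letter $a$ used during $[t_n,t_{n+1})$ has $\rho_a(n)\ge-C\tau$. By (b), all coordinates of $\rho$ are at least $-C\tau$. They sum to zero, so (1) follows.

(T2) During $[t_n,t_{n+1})$ the demon plays a constant $w$ that maximizes $\rho_w(n)$. In the discrete play he selects a $\bar u_n$ that minimizes $\rho_{(u,\bar w_n)}(n)$. These choices, and $t_{n+1}$, depend only on the play before $t_n$. They therefore define $w(\cdot)$ by induction against any nonanticipating $\gamma$.

Now (b) gives $\rho_w\ge-C\tau$ for all $w$, and so $|\rho_w|\le C\tau$. Hence $\rho_{a_n}(n)\le C\tau$. By (a), all coordinates of $\rho$ are at most $C\tau$, and (1) follows. ∎

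In the setting of Remark II.1, write the opponent's control as a measurable convex combination of vertices. In (T1) the angel plays the same combination of his answers to those vertices. In (T2) the demon plays vertices as before. Let $y_a$ be the accumulated weight of the letter $a$. Then $\dot x=F(x)\dot y$, $\dot y\ge0$ and $\sum_a\dot y_a=1$, and all the proofs apply unchanged.

### B. Proofs for Lemma III.1 and Theorem III.1

*Proof of Lemma III.1.* Let $a=\pi_i$. The lists $\pi$ and $\pi^a$ have the same subspaces $L_{i'}$ for $i'\ge i$, and the same basis vectors after position $i$. In each list, the basis vectors from the first $i$ positions form a basis of $L_i$. Therefore
$$x+\tau f_a\in\Lambda_\pi+L_i=\Lambda_{\pi^a}+L_i .$$
Only the coordinates that belong to the first $i$ letters need rounding. The rounding adds $\sum_bc_bf_b$ over those letters, with $|c_b|\le\tau/(2m^2)$. Thus $\tau e_a+c$ is admissible. ∎

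*Proof of Theorem III.1.* Fix $x\in\mathcal X$, and let $x_0$ be the node at which its value is read. The nodes of a discrete play are $x_n=x_0+FY(n)$, and the continuous trajectory is $x(t)=x+Fy(t)$. So (1) gives $|x(t)-x_n|\le C\tau$ on $[t_n,t_{n+1}]$, for all $n$. Choose $C_0$ so that $\ell C\tau\le\epsilon/2$.

Suppose that $\hat T(x)<\infty$. Apply (T1), with $\bar u_n$ a minimizer in (2). Then $t_n+\hat T(s_n)$ is nonincreasing. Durations are at least $\tau/2$, so the play reaches a won state at a time $t_n\le\hat T(x)$ without visiting a lost state. The continuous trajectory then has $\psi\le0$ on $[0,t_n]$ and $g<0$ at $t_n$. This gives the strategy, and $T^*\le\hat T$.

Suppose that $T^\epsilon(x)<\hat T(x)$. Take a strategy $\gamma$ that wins with margin $\epsilon$ before time $\hat T(x)$. Apply (T2), with $\bar w_n$ a maximizer in (2), continued arbitrarily after a won or lost state. Until such a state is met, $t_n+\hat T(s_n)$ is nondecreasing.

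Let $t<\hat T(x)$ be a time at which $\gamma$ has won with margin $\epsilon$, and let $t_n\le t<t_{n+1}$. None of $s_0,\dots,s_n$ is lost, and $s_n$ is won. At the first won state we obtain $\hat T(x)\le t_n\le t$, a contradiction. This proves (P1).

Each $\Lambda_\pi$ is $\tau$ times a fixed lattice, and nodes outside $\mathcal X$ are lost. Hence there are $O(\epsilon^{-N})$ states that are not lost, each with $m$ successors. Add a vertex for each pair $(s,w)$. Then (2) is a shortest-path problem with minimum and maximum vertices, bounded out-degree, and a positive length for each move. The algorithm of [19] solves such a problem on $n$ vertices in $O(n\log n)$ operations. Summing over the stages gives (P2). ∎

### C. Preliminary results for Theorem IV.1

*Proof of Lemma IV.1.* In (G1), the affine relations among the vectors $f_a(x)$ do not depend on $x$, which gives regularity.

For (G2), let the $\eta_a$ be independent and uniform in a ball. The volume of a simplex is a constant times the product of the distances from each vertex to the affine hull of the previous ones. That hull is a proper affine subspace. So, given the previous vertices, the distance is less than $t$ with probability at most $Ct$. It follows that $\mathbb E\,{\rm vol}_S(x)^{-\vartheta}\le C_\vartheta$, uniformly in $x$. Apply Fubini's theorem, for countably many balls and values of $\vartheta$. ∎

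**Lemma VII.1.** For $\xi$ in a bounded set and $K$ large, the following hold.

- (L1) $P\Lambda_{\xi,\pi}$ is $\tau$ times a full-rank lattice of $\mathbb R^{N-k}$ that depends only on $\pi$. In particular, $PZ_j(\xi,\pi)$ does not depend on $\xi$.
- (L2) $\Lambda_{\xi,\pi}\cap E$ is a full-rank lattice of $E$. It has a basis whose Gram–Schmidt lengths are at most $d$ and have product at least $d^k\Delta(\xi)/C$.
- (L3) A vector $\delta$ as in Step 1 of Algorithm 2 exists, and can be found in $O(1)$ operations.

*Proof.* We always have $L_{S\cup\{a\}}=L_S+\mathbb RF\chi$. A horizontal pair raises the dimension of $PL_S$ by one and leaves $E\cap L_S$ unchanged. A vertical pair leaves $PL_S$ unchanged and adds $F\chi$ to $E\cap L_S$.

Consequently the horizontal generators, together with the completing vectors of length $\tau$, project to a basis of $\mathbb R^{N-k}$ that does not depend on $\xi$. The remaining generators form a basis of $E$, and hence of the lattice $\Lambda_{\xi,\pi}\cap E$. This proves (L1).

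The Gram–Schmidt lengths of the latter basis are $d$ or $\min\{\kappa\tau p,d\}$. For large $K$ we have $\min\{\kappa\tau p,d\}\ge d\min\{p,1\}$. Consider the simplex spanned by the velocities of $\pi_1$ and of the letters that have generators. It is nondegenerate, and its successive heights are the numbers ${\rm dist}(F\chi,L_S)$. These are bounded, and for a vertical pair they are at most $p$. So the product of the nonzero pivots is at least $\Delta(\xi)/C$. Since the pivots are bounded above, (L2) follows.

For (L3), let $a=\pi_i$ and $S=\{\pi_1,\dots,\pi_i\}$. The lists $\pi$ and $\pi^a$ have the same generators after position $i$. In each list, the generators up to position $i$ form a basis of $L_S$. Evaluating velocities at $\xi$, we get
$$x+\tau f_a+(j-1)\tau f_a=(x+j\tau f_{\pi_1})+j\tau(f_a-f_{\pi_1})\in\Lambda_{\xi,\pi}+L_S=\Lambda_{\xi,\pi^a}+L_S .$$
Round the coordinates of this point along those generators of $\Lambda_{\xi,\pi^a}$ that span $L_S$. This adds $F(\xi)c$, where $c$ is a combination of fewer than $m$ vectors $\chi$ supported on $S$, with coefficients of modulus at most $\kappa\tau/2$. Thus $\sum_bc_b=0$ and $\|c\|_1\le\tau/(2m)$. ∎

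By (L1), the set used in Step 3 of Algorithm 2 is a translate of $\Lambda_{\xi',\pi^a}\cap E$.

**Lemma VII.2.** For $K$ large, all generated states satisfy $|x|\le C$ and $|x-\xi|\le Ch$. A transition from level $j$ satisfies
$$\mathbb Ex'=x+F(x)\delta,\qquad \mathbb E|x'-\mathbb Ex'|^2\le v_j,\qquad\text{where }\sum_{j\le J}v_j\le C\tau^2. \tag{4}$$

*Proof.* As long as $|x-\xi|\le K^{-3/2}$, Steps 2 and 3 move the node by at most $2\ell hK^{-3/2}+2\sqrt k\,d\le\tau$. Then $|x'-x|\le C\tau(1+|x|)$, and Gronwall's inequality bounds $|x|$. The anchor is renewed every $K$ steps, so $|x-\xi|\le Ch<K^{-3/2}$. This closes the induction.

The identity for the mean holds because ${\tt Round}$ is unbiased. Since $K|r|\le CK\tau h=Cd$, Step 2 is a jump of size at most $Cd$, taken with probability $1/K$. Its variance is at most $Cd^2/K=C\tau^3$. Step 3 adds a variance of at most $Cd^2=CK\tau^3$, once in $K$ steps. Summing over $j$ gives (4). ∎

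### D. Proof for Theorem IV.1

*Step 1: a guide.* Fix $x_0\in\mathcal X$ and a level $j_0\le J$. Start a discrete play at $s_{j_0}(x_0)$, and let $\hat V$ be the table entry there. All durations equal $\tau$, so $t_n=n\tau$. Define the guide by
$$z_0=x_0,\qquad z_{n+1}=z_n+F(z_n)\delta_n .$$
With $\rho(n)=Y(n)-y(t_n)$, the continuous trajectory satisfies
$$z_n-x(t_n)=\sum_{i<n}\big[F(z_i)-F(x(t_i))\big]\delta_i+\sum_{i<n}F(x(t_i))\big[\rho(i+1)-\rho(i)\big]+O(\tau).$$
If (1) holds, the second sum is $O(\tau)$ by summation by parts. Gronwall's inequality then gives
$$|z_n-x(t_n)|\le C\tau,\qquad n\le j_0. \tag{5}$$

When the play is at level $j$, with node $x$ and guide $z$, put
$$\Pi_j=\tau^{-1}(1+2\ell\tau)^{2j}|z-x|^2.$$
Then $\Pi_{j_0}\le C\tau$. By (4) and the arithmetic-geometric mean inequality,
$$\mathbb E\,\Pi_{j-1}\le\Pi_j+Cv_j/\tau,\qquad \ell|z-x|\le\Pi_j+C\tau . \tag{6}$$
In Steps 2 and 3 below, the player who simulates the discrete play selects the outcome of each transition himself. His strategy is therefore deterministic.

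*Step 2: the angel.* Put $Q_0=\infty$, and stop at the first level where $g(x)\le Q_j$. Before that level we have $V_j\ge Q_j$. Given $\bar w$, choose $\bar u$ to minimize $\mathbb EV_{j-1}$. Then choose the outcome that minimizes $V_{j-1}+\Pi_{j-1}$. A minimum is at most the mean, so (4) and (6) give
$$V_j+\Pi_j\le\hat V+C\tau$$
at all levels up to and including the stopping level.

We have $\psi(x)\le V_j$ at every level, and $g(x)\le V_j$ at the stopping level. By (6), the guide has $\psi\le\hat V+C\tau$ until the stop, and $g\le\hat V+C\tau$ at the stop. By (T1) and (5), the angel has a strategy whose payoff is at most $\hat V+C\tau$.

*Step 3: the demon.* Stop at the first level, if there is one, where $V_j=\psi(x)$. Before that level we have $V_j=\min\{g(x),Q_j\}$. Choose a $\bar w$ that attains the maximum in (3). Given $\bar u$, choose the outcome that maximizes $V_{j-1}-\Pi_{j-1}$. Then $V_j-\Pi_j\ge\hat V-C\tau$ up to and including the stopping level.

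So the guide has $g\ge\hat V-C\tau$ at all levels before the stop, and $\psi\ge\hat V-C\tau$ at the stop. If there is no stop, the bound on $g$ holds through level $0$. By (T2) and (5), every $\gamma$ has payoff at least $\hat V-C\tau$ against some $w$. Together with Step 2, this proves $|\hat V-V(j_0\tau,x_0)|\le C\tau$.

*Step 4: the minimum time.* Let $\epsilon=C_0\tau$ with $C_0$ large. Say that level $j$ *passes* if $V_j(s_j(x_0))<-\epsilon/2$. If $j$ passes, the strategy of Step 2 has negative payoff, so it wins by time $j\tau$. If $T^\epsilon(x_0)<(j+1)\tau$, then $V(j\tau,x_0)\le-\epsilon+C\tau$, so $j$ passes.

If $J$ fails, return $\hat T=\infty$; in that case $T^\epsilon(x_0)>H$. Otherwise regard level $-1$ as failing. Find by bisection a level $j$ that passes while $j-1$ fails, and return $\hat T=j\tau$. Then $T^*\le\hat T\le T^\epsilon$. This proves (P1).

*Step 5: the cost.* By Lemmas VII.1 and VII.2, each choice of level, list and anchor carries at most $C(h/\tau)^{N-k}(h/d)^k/\Delta(\xi)$ states. Each state takes $O(1)$ operations. Since $d=\tau^{4/3}$, one stage costs at most
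$$C\,\tau^{-(N+k/3+1)}\,h^N\Sigma,\qquad \Sigma=\sum_\xi\Delta(\xi)^{-1},$$
where $\xi$ ranges over the anchors in a fixed ball. If $f$ is regular, then $h^N\Sigma\le C$, and summing over the stages gives (P2).

Under Assumption IV.1, averaging over $\omega$ gives
$$\mathbb E\,\Sigma^\vartheta\le\mathbb E\sum_\xi\Delta(\xi)^{-\vartheta}\le C_\vartheta h^{-N}.$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely $\Sigma^\vartheta\le\nu^2h^{-N}$ at the $\nu$-th stage, for all large $\nu$. Letting $\vartheta\uparrow1$ along a sequence gives $h^N\Sigma\le h^{-o(1)}$. This proves (P3). ∎

### E. Proof for Theorem V.1

For (P1), let $\psi$ be the signed distance to $\mathcal X$. Place $\Omega(\epsilon^{-N})$ disjoint balls of radius $3\epsilon$ in $\mathcal X$. If $g\equiv\epsilon$, then $T^*\equiv\infty$. If $g=\min\{\epsilon,|\cdot-x|-2\epsilon\}$ for the centre $x$ of a ball, then $T^\epsilon(x)=0$. The two inputs differ only in that ball. So on the first input each ball must be queried with probability at least $1/3$.

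For (P2) and (P3), we encode part of a truth assignment in the initial state. The rest is encoded in a covector along which the angel can keep the demon from acting.

*The systems.* Take integers $n_1,n_2,n_3\ge1$ and put $q=n_1n_2$. Take vectors $o_1,\dots,o_{n_1}\in[-1,1]^{n_3}$ and a Lipschitz map $\phi:\mathbb R^{n_3}\to\mathbb R^{n_1}$ such that $\phi(\lambda o_i)=\lambda e_i$ for $\lambda\ge0$. The state consists of

- a clock $t$;
- the angel's coordinates $\alpha=(\alpha^0,\alpha^1,\alpha^2,\alpha^3)\in\mathbb R\times\mathbb R\times\mathbb R^{n_2}\times\mathbb R^{n_3}$;
- the demon's coordinates $b\in\mathbb R^{n_2}$;
- a vector $z=(z_0,(z_{il}))\in\mathbb R^{1+q}$, with $i\le n_1$ and $l\le n_2$;
- static coordinates $z'$, which bring the dimension to $N$.

The dynamics are
$$\dot t=1,\quad\dot\alpha=u,\quad\dot b=w,\quad\dot z_{il}=\phi_i(\alpha^3)\,w_l,\quad\dot z_0=-\alpha^1\sum_lw_l,\quad\dot z'=0,$$
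where every component of $u$ and $w$ lies in $\{-1,0,1\}$. The system is regular by (G1). Only $q+1$ of its equations depend on the state, so (A3) holds after reordering the coordinates if $q+1\le k$. Put
$$N'=\dim(z,z')=N-2n_2-n_3-3,\qquad e_*=N'+q/3 .$$

For (P2), take $n_2=1$, $n_3=2$ and $n_1=\min\{k,N-7\}-1$. Let $o_i=(1,i/n_1)$ and $\phi_i(\xi)=\max\{0,\xi_1-|n_1\xi_2-i\xi_1|\}$. Then $e_*>N+k/3-10$.

For (P3), take $n_1=n_2=n_3=\lfloor\sqrt k\rfloor-2$, $o_i=e_i$ and $\phi={\rm id}$. Then $e_*>N+k/3-5\sqrt k$.

In both cases $q+1\le\min\{k,N'\}$. It remains to show that an algorithm with exponent smaller than $e_*$ contradicts SETH.

*The instance.* Take a CNF formula of bounded width with $n$ variables. By repeating clauses, assume that their number $R$ is a power of two, polynomial in $n$, and larger than a constant that depends only on the system. For a power of two $K\ge2R^3$, put
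$$h=K^{-2},\quad\epsilon=K^{-3},\quad\sigma=R\epsilon,\quad D=K/R^3,\quad\mu=(q+1)\sigma .$$
Note that $h/D=R^3\epsilon$. Let $\mathcal C=\{0,\sigma,\dots,1-\sigma\}^{N'}$.

A centre $X\in\mathcal C$ and digits $j_{il}\in\{0,\dots,D-1\}$ together carry $e_*\log_2(1/\epsilon)-O(\log R)$ bits. Take the least $K$ for which this number is at least $n$, and identify the variables with $n$ of these bits. Then
$$\epsilon^{-e_*}\le2^n\,{\rm poly}(n). \tag{7}$$

Divide time into rounds of length $4h$, and assign to round $\nu$ the clause with index $\nu\bmod R$. The *window* $I_\nu$ consists of the last three quarters of the round. Let $\lambda(t)$ vanish on the first quarter of each round, rise linearly to $h$ on the second, equal $h$ on the third, and fall linearly to $0$ on the fourth.

A *slot* is a triple $s=(i,l,j)$ with $0\le j<D$. It is *legal* for $(\nu,X)$ if the clause of round $\nu$ contains a literal made true by $X$ or by setting $j_{il}=j$. Number the slots by $\#s\in\{1,\dots,qD\}$, and define reference curves
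$$A_s(t)=\Big(\frac{h\,\#s}{2qD},\ \frac jD\lambda(t),\ \lambda(t)e_l,\ \lambda(t)o_i\Big).$$
These curves are $1$-Lipschitz in the maximum norm $\|\cdot\|$. Any two are at least $R^3\epsilon/(2q)>6\epsilon$ apart.

With $\zeta=(z+\mu te_0,z')$, define
$$g=\max\Big\{t-1,\ \min\Big\{\frac\sigma4-\min_{X\in\mathcal C}\|\zeta-X\|,\ \min_l\big(|\alpha^2_l|+2\epsilon-|b_l|\big)\Big\}\Big\},$$
$$\psi=\max\Big\{-\epsilon,\ \max_{\nu,X}\min\Big\{\epsilon-{\rm dist}(t,I_\nu),\ \frac\sigma3-\|\zeta-X\|,\ \min_{s\text{ legal}}\|\alpha-A_s(t)\|-2\epsilon\Big\}\Big\}.$$
An empty minimum is $+\infty$. Both functions are $2$-Lipschitz. Only the nearest window, centre and slot can affect their values, so they can be evaluated in time ${\rm poly}(n)$.

Let $x_X$ be the state with $t=0$, $\alpha=0$, $b=0$ and $(z,z')=X$. Along a trajectory from $x_X$, the $z'$-part of $\zeta-X$ vanishes. We write $y\in\mathbb R^{1+q}$ for the remaining part. Below, $C$ depends only on the system.

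*Claim 1. If $X$ extends to a satisfying assignment, then $T^\epsilon(x_X)\le1/2$.*

Let $(j_{il})$ be the extension. In each round choose a legal slot of the form $s=(i,l,j_{il})$. Consider the path that follows $A_s$ on the $2\epsilon$-neighbourhood of the window, and adjusts $\alpha^0$ between these neighbourhoods. It can be taken $1$-Lipschitz, because $h-4\epsilon\ge h/2$. The angel follows it within $\epsilon$ by a rapidly switching open-loop control.

Let $t_1$ be the first time at which $\|y\|=\sigma/3$, or $|b_l|=|\alpha^2_l|+4\epsilon$ for some $l$. Up to $t_1$ we have $\psi\le-\epsilon$. If $t_1\le1/2$, then $g<-\epsilon$ at $t_1$, as required.

Suppose that $t_1>1/2$, and let $\varpi=(1,(j_{il}/D))$. In a round with slot $(i,l,j_{il})$,
$$\varpi\cdot\dot z=\lambda(t)\sum_{l'\ne l}\frac{j_{il'}-j_{il}}D\,\dot b_{l'}+O(\epsilon).$$
For $l'\neq l$ we have $|b_{l'}|\le5\epsilon$ throughout the round. Integration by parts shows that the round changes $\varpi\cdot z$ by $O(h\epsilon)$. The time $1/2$ is the end of a round, so
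$$\varpi\cdot y(1/2)\ge\mu/2-C\epsilon>(q+1)\sigma/3$$
for large $R$. This contradicts $\|y(1/2)\|<\sigma/3$.

*Claim 2. If $X$ has no satisfying extension, then $T^*(x_X)=\infty$.*

Consider the play for as long as $t\le1$, $\psi\le0$ and $|y|\le\sigma/4$. During each window, $\alpha$ lies within $2\epsilon$ of the curve of a legal slot. By continuity and the separation of the curves, this slot $(i,l,j)$ is the same throughout the window.

The demon reads the slot at the middle of the round. He plays $w=\pm e_l$ on the third quarter, the opposite control on the fourth, and $w=0$ otherwise. Then $|b_l|\le\lambda(t)$, and the other coordinates of $b$ vanish. So the term of $g$ that involves $b$ stays nonnegative. The round changes $y$ by
$$4h\mu\,e_0\pm\frac{h^2}2\Big(e_{il}-\frac jDe_0\Big)+O(h\epsilon).$$
Let $\bar y$ be the sum of these increments without their error terms. At the end of each round we have $|y-\bar y|\le C\epsilon$.

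Group the rounds into cycles of $R$, so that each cycle contains every clause. Let $y^\circ$ be the value of $\bar y$ at the start of the current cycle. In each round the demon takes the sign opposite to that of $y^\circ_{il}-(j/D)y^\circ_0$. This rule uses only the past, so it defines a control against any $\gamma$. The increment $\Theta$ of $\bar y$ over a complete cycle satisfies
$$y^\circ\cdot\Theta=4Rh\mu\,y^\circ_0-\frac{h^2}2\sum_{\text{rounds}}\Big|y^\circ_{il}-\frac jDy^\circ_0\Big| .$$

If $y^\circ_0\le0$, this is nonpositive. Otherwise let $j_{il}$ be a digit nearest to $Dy^\circ_{il}/y^\circ_0$. Together with $X$, these digits violate some clause. In the round of that clause, the legal slot used by the angel has $j\ne j_{il}$. Its term in the sum is therefore at least $y^\circ_0/(2D)$. For $R\ge16(q+1)$ we obtain
$$y^\circ\cdot\Theta\le h\epsilon\,y_0^\circ\big(4(q+1)R^2-R^3/4\big)\le0 .$$

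Thus a cycle increases $|\bar y|^2$ by at most $|\Theta|^2\le CR^2h^4$. There are at most $1/(4Rh)$ complete cycles, so $|\bar y|^2\le CRh^3=CR\epsilon^2$ at the end of each. Within a cycle, $y$ moves by at most $CRh^2\le C\epsilon$. Hence
$$|y|\le C\sqrt R\,\epsilon<\sigma/4$$
for large $R$, and the bound $|y|\le\sigma/4$ is never the first condition to fail. It follows that $g\ge0$ until the angel leaves the free set or the clock reaches $1$. After time $1$ the goal cannot be reached. This proves Claim 2.

*Conclusion.* By the two claims, the formula is satisfiable if and only if $\hat T(x_X)<\infty$ for some $X\in\mathcal C$. Suppose that an algorithm runs in time $O(\epsilon^{-(e_*-\eta)})$, where we may take $0<\eta\le1/3$. Run it, and read its table at the $|\mathcal C|\le\epsilon^{-(e_*-1/3)}$ points $x_X$. By (7), this decides satisfiability with bounded error in time $2^{(1-\eta/e_*)n}{\rm poly}(n)$. The saving $\eta/e_*$ does not depend on the clause width, which contradicts SETH. ∎
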